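\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\B}{\mathbf{B}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{The NG-SM Kernel: A Corrected Duality and an\\ Elementary Proof of the Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Next-Gen Spectral Mixture (NG-SM) kernel of Yang, Li, Lin, Zhang and Olmos comes with two main theorems: a ``Universal Bochner's Theorem'' and a spectral-norm error bound for its random Fourier features. We prove the error bound at full strength by a short scalar argument that uses no matrix concentration inequality. The argument improves the exponent and lowers the prefactor from $N$ to $\min\{N,e\}$, where $N$ is the number of inputs. The Universal Bochner's Theorem cannot be proved at full strength, because it is false. We give a rank-one counterexample and characterize the kernels that do have the proposed representation.
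\end{abstract}

\section{Introduction}

Random Fourier features (RFF) replace a kernel matrix by a random matrix of low rank \cite{RR07}. For nonstationary kernels, Samo and Roberts \cite{SR} and Ton et al.\ \cite{Ton} build each feature from a pair of frequencies. Yang et al.\ \cite{Y} draw these pairs from a Gaussian mixture and use the resulting NG-SM kernel in a multi-view latent variable model. Their claim of expressiveness rests on a duality between kernels and measures on frequency pairs \cite[Theorem~1]{Y}, which has since been reused \cite{Y26}. Their guarantee for the low-rank approximation is an error bound \cite[Theorem~4]{Y}. Either could be called the main theorem, so we treat both. The other two theorems of \cite{Y} say that the estimators are unbiased.

Error bounds of this type go back to Lopez-Paz et al.\ \cite{LP}, and were given for stationary spectral mixtures in \cite{Jung,Li}. The proof in \cite{Y} expands the square of an eight-term random matrix, estimates the cross terms, and invokes the matrix Bernstein inequality. The shortest earlier route we know is Tropp's \cite[\S6.5.5]{Tropp}. It avoids the expansion, but leaves the work to the same inequality, whose standard proof uses Lieb's concavity theorem. The stated bound turns out to need none of this. We show the following.

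\begin{itemize}
\item The duality fails for a smooth covariance of rank one, whether the representing measure is positive, signed or complex (Proposition~\ref{prop:false}). An inversion formula gives the correct statement (Theorem~\ref{thm:dual}).
\item The error bound holds in a stronger form (Theorem~\ref{thm:main}). For $N\ge2$ the proof has three ingredients: the cosine of a Gaussian has variance at most $1/2$; a function with bounded differences concentrates; and Markov's inequality. A Gaussian integration by parts gives the exact prefactor in the remaining case $N=1$.
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Routes to the error bound. Here $\B$ is one random summand and $r^2=\epsilon^2L/(2N^2C^2)$. The factor $2N$ in the first row is explained in Remark~\ref{rem:2N}.}
\medskip
\begin{tabular}{llll}
\toprule
Argument & Matrix concentration & Outcome & Reference\\
\midrule
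Expansion of $\B^2$ & needed & prefactor $2N$ & \cite{Y}\\
$\B^2\preceq N\B$ & needed & prefactor $2N$ & \cite{Tropp}\\
Frobenius increments & not needed & $e^{-(r-1)^2}$ for $r\ge1$ & \cite{STC,ZB,RR08}\\
Spectral increments & not needed & $\min\{N,e\}\,e^{-r^2}$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}

\paragraph{Four-Term Kernels.}
For $\w=(\w_1,\w_2)\in\R^{2D}$ and a measure $u$ on $\R^{2D}$, put
\begin{equation}\label{eq:ku}
z_\w(\x)=\tfrac12\big(e^{i\w_1^\top\x}+e^{i\w_2^\top\x}\big),
\qquad
k_u(\x,\y)=\int z_\w(\x)\overline{z_\w(\y)}\,u(\mathrm d\w).
\end{equation}
Multiplying out gives the four exponentials of \cite{Ton,Y}. Theorem~1 of \cite{Y} asserts that a bounded continuous kernel is the covariance of a mean square continuous process if and only if it equals some $k_u$. The sign of $u$ is not specified there.

We write $\hat u(\x,\y)=\int e^{i\w_1^\top\x+i\w_2^\top\y}u(\mathrm d\w)$. A kernel is \emph{harmonizable} if $k(\x,\y)=\hat m(\x,-\y)$ for a finite complex measure $m$, its spectral measure. Jawaid et al.\ \cite{JKS} note that requiring a probability measure restricts the available kernels. They also show that the four-term estimator is biased when the pairs are drawn from the spectral measure of a nonstationary target. That leaves the question of whether another measure $u$ could represent the target.

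\paragraph{Random Fourier Features.}
Let $\gamma_1,\dots,\gamma_Q$ be Gaussian laws on $\R^{2D}$. We allow arbitrary means and covariances. Let $s_q$ be the average of $\gamma_q$ and its image under $\w\mapsto-\w$. The NG-SM kernel is $k_u$ with $u=\sum_q\alpha_qs_q$, where $\alpha_q\ge0$ and $C=(\sum_q\alpha_q^2)^{1/2}>0$.

For even $L$, draw independent pairs $\w^{(q,l)}\sim s_q$, for $q\le Q$ and $l\le L/2$. The feature map of \cite{Y} lists the real and imaginary parts of $\sqrt{2\alpha_q/L}\,z_{\w^{(q,l)}}(\x)$. Its Gram matrix on fixed inputs $\x_1,\dots,\x_N$ is therefore
\begin{equation}\label{eq:Khat}
\hat\K=\sum_{q,l}\frac{2\alpha_q}{L}\,\B(\w^{(q,l)}),
\qquad
\B(\w)_{nn'}=\operatorname{Re}\,z_\w(\x_n)\overline{z_\w(\x_{n'})}.
\end{equation}
Since $u$ is even, $k_u$ is real. Thus $\E\hat\K$ is the kernel matrix $\K=[k_u(\x_n,\x_{n'})]$, which is the unbiasedness statement of \cite{Y}. Theorem~4 of \cite{Y} asserts that, for small $\epsilon>0$,
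\begin{equation}\label{eq:target}
P\big(\|\hat\K-\K\|_2\ge\epsilon\big)\le
N\exp\left(\frac{-3\epsilon^2L}{2NC\big(6\|\K\|_2+3NC\sqrt Q+8\epsilon\big)}\right).
\end{equation}
Throughout, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm.

\section{Methodology}

We settle the duality in \S\ref{sec:dual} and the error bound in \S\ref{sec:bound}. Neither result depends on the other.

\subsection{Kernels with a Four-Term Representation}\label{sec:dual}

The obstruction to universality lies on the diagonal, where the integrand in Eq.~\eqref{eq:ku} is an even function of $\x$:
\begin{equation}\label{eq:diag}
|z_\w(\x)|^2=\tfrac12\big(1+\cos((\w_1-\w_2)^\top\x)\big).
\end{equation}

\begin{proposition}[Counterexample]\label{prop:false}
Let $f(\x)=\frac12(1+\sin(\mathbf e_1^\top\x))$, where $\mathbf e_1$ is the first coordinate vector. Then $k_*(\x,\y)=f(\x)f(\y)$ is the bounded continuous covariance of a mean square continuous process. However, $\sup|k_*-k_u|\ge\frac12$ for every positive, signed or complex $u$ for which $k_u$ is defined.
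\end{proposition}

\begin{proof}
The process is $f(\x)\xi$ with $\xi$ standard normal. At $\x=\frac\pi2\mathbf e_1$ we have $k_*(\x,\x)=1$ and $k_*(-\x,-\x)=0$. By Eq.~\eqref{eq:diag}, $k_u(\x,\x)=k_u(-\x,-\x)$.
\end{proof}

So Theorem~1 of \cite{Y} is false in every dimension, and NG-SM kernels are not dense among continuous covariances. Assuming harmonizability does not help, since $k_*$ is a trigonometric polynomial. The proof in \cite[App.~B.2]{Y} assumes that the spectral measure of the given kernel can be written in four-term form. The next theorem determines when it can.

\begin{theorem}[Corrected duality]\label{thm:dual}
Let $k$ be continuous with $k(\y,\x)=\overline{k(\x,\y)}$, and put
\[
h(\x,\y)=2k(\x,-\y)-k(\x+\y,\mathbf0).
\]
\begin{enumerate}
\item[(i)] $k=k_u$ for a finite positive measure $u$ if and only if $h$ is a positive definite function on $\R^{2D}$. In that case $k$ is the covariance of a mean square continuous process.
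\item[(ii)] $k=k_u$ for a finite signed measure $u$ if and only if $k$ is harmonizable with a real spectral measure.
\end{enumerate}
In both cases one may take the measure $u$ with $\hat u=h$.
\end{theorem}

\begin{proof}
See App.~\ref{app:dual}.
\end{proof}

For a stationary kernel $k(\x,\y)=\kappa(\x-\y)$ we get $h(\x,\y)=\kappa(\x+\y)$, so the condition in (i) becomes Bochner's condition on $\kappa$.

\subsection{Approximation Error of the RFF Estimator}\label{sec:bound}

\begin{theorem}[Error bound]\label{thm:main}
For every $N\ge1$ and every $\epsilon>0$,
\begin{equation}\label{eq:main}
P\big(\|\hat\K-\K\|_2\ge\epsilon\big)\le
\min\{N,e\}\,\exp\left(-\frac{\epsilon^2L}{2N^2C^2}\right).
\end{equation}
In particular, Eq.~\eqref{eq:target} holds for every $\epsilon>0$.
\end{theorem}

\begin{proof}
Eq.~\eqref{eq:main} is proved in App.~\ref{app:bound}. It implies Eq.~\eqref{eq:target} because $6\|\K\|_2+3NC\sqrt Q+8\epsilon\ge3NC$.
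\end{proof}

Bounding the mean of a norm by a second moment and then applying bounded differences \cite{McD} is a standard plan in kernel methods \cite{STC,ZB,RR08}. Carried out in the Frobenius norm, it has increments of size $\sqrt2N$ and gives $e^{-(r-1)^2}$, where $r^2=\epsilon^2L/(2N^2C^2)$. This does not imply Eq.~\eqref{eq:target} when $Q=1$ and $\|\K\|_2\ll NC$. We use the Frobenius norm only for the mean. We measure the increments in the spectral norm, where positivity bounds them by $N$. This doubles the exponent, and the gain absorbs the mean.

\begin{remark}\label{rem:2N}
The matrix Bernstein inequality \cite[Theorem~6.6.1]{Tropp} has prefactor $N$ for the largest eigenvalue, and hence $2N$ for the norm. Lemma~3 of \cite{Y} quotes it for the norm with prefactor $N$. That version fails for a single random sign at $\epsilon=1$, where it reads $1\le e^{-3/8}$. The argument of App.~\ref{app:general} alone gives a prefactor below $2N$ for every $N$. App.~\ref{app:one} is needed only to lower $e^{1/4}$ to $1$ when $N=1$, which the Bernstein route does not do.
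\end{remark}

\section{Conclusion}

The RFF error bound for the NG-SM kernel follows from one variance computation and scalar concentration, with better constants than originally stated. The four-term formula with a positive measure always gives a covariance, but it reaches only the proper subclass described in Theorem~\ref{thm:dual}.

\appendix

\section{Proof of Theorem~\ref{thm:dual}}\label{app:dual}

We use the uniqueness of Fourier transforms and the classical Bochner theorem \cite{Boc}: a continuous function on $\R^d$ is positive definite if and only if it is the Fourier transform of a finite positive measure.

\paragraph{Step 1: Inversion.}
Call $u$ symmetric if it is invariant under exchanging $\w_1$ and $\w_2$. The integrand in Eq.~\eqref{eq:ku} has this invariance, so symmetrizing $u$ does not change $k_u$. For finite symmetric $u$, multiplying out gives
\begin{equation}\label{eq:inv}
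2k_u(\x,-\y)=\hat u(\x,\y)+\hat u(\x+\y,\mathbf0).
\end{equation}
If $k=k_u$ with such a $u$, then setting $\y=\mathbf0$ gives $k(\x,\mathbf0)=\hat u(\x,\mathbf0)$. Hence $h=\hat u$.

Conversely, suppose $h=\hat u$ for a finite real measure $u$. Since $h(\x,\mathbf0)=k(\x,\mathbf0)$, the definition of $h$ shows that $2k(\x,-\y)$ equals the right side of Eq.~\eqref{eq:inv}. As $u$ is real and $k$ is Hermitian, it follows that
\[
k(\x,-\y)=\overline{k(-\x,\y)}=k(\y,-\x).
\]
Thus $h(\x,\y)=h(\y,\x)$. So $u$ is symmetric, and Eq.~\eqref{eq:inv} gives $k=k_u$.

\paragraph{Step 2: Positive measures.}
Step~1 and Bochner's theorem give the equivalence in (i). If $u$ has mass $M>0$, draw $\w\sim u/M$ and an independent standard normal $\xi$. The centered process $\sqrt M\,\xi z_\w(\x)$ has covariance $k$, and it is mean square continuous because $k$ is continuous. If $M=0$, take the zero process.

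\paragraph{Step 3: Signed measures.}
Let $\Delta u$ be the image of $u$ under $(\w_1,\w_2)\mapsto(\w_1,\w_1)$. Its transform is $\hat u(\x+\y,\mathbf0)$. If $k=k_u$ with $u$ real and symmetric, Eq.~\eqref{eq:inv} shows that $k$ has the real spectral measure $\frac12(u+\Delta u)$. If $k$ has a real spectral measure $m$, then $u=2m-\Delta m$ is real and $\hat u=h$, so $k=k_u$ by Step~1. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:bound}

Since $\B(-\w)=\B(\w)$, we may draw $\w^{(q,l)}$ from the Gaussian $\gamma_q$ without changing the law of $\hat\K$. Write $j=(q,l)$ and $\B_j=\B(\w^{(j)})$, and set
\[
a_j=\frac{\alpha_q}{C}\sqrt{\frac2L},\qquad
Z=\frac1N\Big\|\sum_ja_j(\B_j-\E\B_j)\Big\|_2,\qquad
r=\frac{\epsilon}{NC}\sqrt{\frac L2}.
\]
Then $\sum_ja_j^2=1$, and by Eq.~\eqref{eq:Khat} the claim is $P(Z\ge r)\le\min\{N,e\}\,e^{-r^2}$.

\subsection{Two or More Inputs}\label{app:general}

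\paragraph{Step 1: The mean.}
For $\theta\sim\mathcal N(\mu,v)$, the formula $\E\cos\theta=e^{-v/2}\cos\mu$, applied to $\theta$ and $2\theta$, gives the familiar RFF variance (compare \cite{SS}):
\[
\Var(\cos\theta)=\tfrac12(1-e^{-v})(1-e^{-v}\cos2\mu)\le\tfrac12(1-e^{-2v})\le\tfrac12.
\]
Each entry of $\B_j$ is an average of four such cosines, so its variance is at most $\frac12$. By Eq.~\eqref{eq:diag}, each diagonal entry has variance at most $\frac18$. Since $\|\cdot\|_2\le\|\cdot\|_F$ and variances of independent terms add,
\begin{equation}\label{eq:mean}
(\E Z)^2\le\frac1{N^2}\sum_ja_j^2\,\E\|\B_j-\E\B_j\|_F^2
\le\frac1{N^2}\Big(\frac N8+\frac{N(N-1)}2\Big)=\frac12-\frac3{8N}.
\end{equation}

\paragraph{Step 2: The fluctuations.}
Each $\B(\w)$ is a Gram matrix of trace at most $N$, so $0\preceq\B(\w)\preceq N\mathbf I$. Hence $\|\B(\w)-\B(\w')\|_2\le N$, and changing the $j$-th sample changes $Z$ by at most $a_j$. It follows that
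\begin{equation}\label{eq:mgf}
\E e^{\lambda(Z-\E Z)}\le\prod_je^{\lambda^2a_j^2/8}=e^{\lambda^2/8}.
\end{equation}
This is the bounded differences inequality \cite{McD}, whose proof we recall. Reveal the samples one at a time, and write $Z-\E Z$ as the sum of the successive changes in the conditional expectation of $Z$. Given the earlier samples, the $j$-th change is centered and, by independence, lies in an interval of length $a_j$. Its conditional log moment generating function $\psi$ satisfies $\psi(0)=\psi'(0)=0$. Also $\psi''\le a_j^2/4$, because $\psi''(\lambda)$ is the variance of a tilted law on that interval. So $\psi(\lambda)\le\lambda^2a_j^2/8$. Integrating out the samples in reverse order gives Eq.~\eqref{eq:mgf}.

\paragraph{Step 3: The tail.}
Apply Markov's inequality with $\lambda=2r$. Then use $2r\,\E Z\le r^2/2+2(\E Z)^2$ and Eq.~\eqref{eq:mean}:
\[
P(Z\ge r)\le e^{-2r^2+2r\E Z+r^2/2}\le e^{2(\E Z)^2}e^{-r^2}\le e^{1-3/(4N)}\,e^{-r^2}.
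\]
The prefactor is always less than $e<3$, and for $N=2$ it is $e^{5/8}<2$. This proves the theorem for $N\ge2$. \qed

\subsection{One Input}\label{app:one}

The following lemma is an instance of the Gaussian covariance representation; see Bobkov, G\"otze and Houdr\'e \cite{BGH}. Deducing tail bounds from an inequality like Eq.~\eqref{eq:stein} below is also an established method \cite{BGH,Sau}. Our test function is chosen to give the two-sided prefactor $1$.

\begin{lemma}\label{lem:cov}
If $\theta$ is a nonconstant Gaussian variable and $H$ is bounded and Lipschitz, then $|\Cov(\cos\theta,H(\theta))|\le2\,\E|H'(\theta)|$.
\end{lemma}

\begin{proof}
Write $\theta=\mu+X$ with $X\sim\mathcal N(0,v)$, and let $U_t=e^{-v(1-t^2)/2}\cos(\mu+tX)$. Then $U_0=\E\cos\theta$ and $U_1=\cos\theta$. Integration by parts, $\E[XG(X)]=v\,\E G'(X)$, gives
\begin{align*}
\frac{\mathrm d}{\mathrm dt}\E[U_tH(\theta)]
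&=e^{-v(1-t^2)/2}\,\E\big[\big(vt\cos(\mu+tX)-X\sin(\mu+tX)\big)H(\theta)\big]\\
&=-v\,e^{-v(1-t^2)/2}\,\E[\sin(\mu+tX)H'(\theta)].
\end{align*}
Now integrate over $t\in[0,1]$, using $1-t^2\ge1-t$ and $\int_0^1ve^{-v(1-t)/2}\,\mathrm dt\le2$.
\end{proof}

For $N=1$, Eq.~\eqref{eq:diag} gives $Z=|S|$, where $S=\frac12\sum_ja_j(\cos\theta_j-\E\cos\theta_j)$ and the $\theta_j$ are independent Gaussians. Discard the terms that vanish identically. Take the bounded, nondecreasing, Lipschitz function
\[
g(s)=\operatorname{sgn}(s)\big(e^{\min\{s^2,r^2\}}-1\big),
\]
and set $g'(\pm r)=0$. With the other angles fixed, $|\partial g(S)/\partial\theta_j|\le\frac12a_jg'(S)$ for almost every $\theta_j$. Applying Lemma~\ref{lem:cov} to each $\theta_j$, conditionally on the others, yields
\begin{equation}\label{eq:stein}
\E[Sg(S)]\le\sum_j\frac{a_j}2\cdot2\cdot\frac{a_j}2\,\E g'(S)\le\tfrac12\,\E g'(S).
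\end{equation}
The function $\frac12g'(s)-sg(s)$ equals $|s|$ when $|s|<r$, and $-|s|(e^{r^2}-1)$ when $|s|\ge r$. In both cases it is at most $r\big(1-e^{r^2}\mathbf 1_{\{|s|\ge r\}}\big)$. Its expectation at $s=S$ is nonnegative by Eq.~\eqref{eq:stein}. Therefore $P(|S|\ge r)\le e^{-r^2}$. \qed

\section{Limitation}

Theorem~\ref{thm:main} improves on Eq.~\eqref{eq:target} for all parameter values, but it is not the best available estimate in every regime. When $\|\K\|_2\ll NC$, Tropp's argument gives an exponent of order $\epsilon^2L/\big(NC(\|\K\|_2+\epsilon)\big)$, which our scalar proof does not recover. Eq.~\eqref{eq:target} does not contain this gain either, because of its term $3NC\sqrt Q$.

\end{document}
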